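# An All-or-Nothing Threshold for Collaboratively Learning Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $m$ agents can learn a linear model when each sees a subset of the $d$ features and knows the covariance of that subset only. The COLLAB estimator of Cheng, Cheng and Duchi is formulated under this assumption, but it uses covariances between features that may never be observed together. We determine the exact local minimax prediction error when those covariances are unavailable. For uncorrelated features it is given by the Lovász theta function. When each agent misses each feature independently with probability $p\ge 1/2$, and the signal is spread over uncorrelated features, we find a sharp threshold at $m_\star=\log d/I(p)$ agents, with $I(p)$ explicit. Below it, no method asymptotically improves on a single agent, even with unlimited data and communication. Above it, the error vanishes. We also determine the shape of the transition for $p>1/2$, show that the threshold disappears for $p<1/2$, and find the exact exponent for sparse views.

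## 1 Introduction

Suppose that $m$ sensors want to predict a response $y=\langle x,\theta\rangle+\xi$ from $x\in\mathbb R^d$. Each records $y$ and a fixed subset of the coordinates of $x$, on its own samples. Cheng, Cheng and Duchi [1] assume that every such agent knows the covariance of the features it records. For Gaussian features, their estimator COLLAB has error $O(1/n)$ with $n$ samples per agent.

COLLAB also needs the covariance between the features an agent sees and those it misses. A server can assemble this when every pair of features is seen together by some agent. Otherwise some entries cannot be learned from any amount of labeled or unlabeled data. One might hope that a better estimator could tolerate a small fraction of such entries. How much can collaboration achieve from the local covariances alone?

We answer this exactly in the random missingness model of [1], in which each agent misses each feature with probability $p$. Take uncorrelated features and a signal of variance one spread across them. For $p\in[1/2,1)$, put
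$$I(p)=(2p-1)\log(2p-1)-2p\log p,\qquad m_\star=\frac{\log d}{I(p)},$$
with $0\log0=0$. For every fixed $\delta\in(0,1)$, the local minimax prediction error satisfies, as $d\to\infty$,
$$\mathfrak M\ \longrightarrow\ \begin{cases}p&\text{if } m\le(1-\delta)m_\star,\\ 0&\text{if } m\ge(1+\delta)m_\star.\end{cases}$$
The value $p$ is the error of one agent working alone.

For example, let $p=0.9$, so that $m_\star\approx90\log d$. With $80\log d$ agents, every feature is observed many times, and all but roughly a $d^{-0.8}$ fraction of the covariance entries are known exactly. Given the remaining entries, COLLAB would be consistent. Without them, no estimator can guarantee error below $0.9-o(1)$. With $100\log d$ agents, the error tends to zero.

**Contributions.**

1. For arbitrary views and covariances, we express the local minimax error as a matrix completion problem and give an estimator that attains it.
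2. We prove the threshold above. For $p>1/2$, the transition has width of order $\sqrt{\log d}$ and limiting profile $\min\{p,\Phi(-s)\}$, where $\Phi$ is the normal distribution function.
3. We show that for $p<1/2$ any growing number of agents suffices. For polynomially small views, we find the exact exponent of the gain from collaboration.
4. We characterize the views for which collaboration never helps, and show that running COLLAB with the unknown entries set to zero can be worse than predicting zero.

### 1.1 Related Work

**Missing data.** The closest work is [1], whose lower bounds give the estimator the whole covariance. Risebrow and Berrett [2] obtain minimax rates under blockwise missingness with unknown covariance. Their rates depend on the number of samples that record each pair of features, and are finite only when all these numbers are positive. That an unobserved pair can destroy identification is classical in statistical matching [3]. We determine the prediction error that remains.

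**Distributed learning.** In collaborative prediction [4], agents hold different features of the same examples, so interaction reveals the dependence between them. Our agents hold different examples. De Oliveira, Ishii and Lin [5] study sources with known marginals and unknown dependence, and show that for binary states and actions it is robustly optimal to use a single source. Our views overlap so heavily that almost all pairwise dependence can be known.

**Intersecting families and matrix completion.** We use the completion theorem of Grone et al. [6]. Our certificates adapt Lovász's eigenvalue proof of the Erdős–Ko–Rado theorem [7]. The change at $p=1/2$ corresponds to a known change in the largest intersecting family under a product measure [8, 9].

Balogh, Bohman and Mubayi [10] initiated the study of intersecting subfamilies of random uniform hypergraphs. Gauy, Hàn and Oliveira [11] found the density at which the Erdős–Ko–Rado bound holds asymptotically for sets of linear size, which is the combinatorial counterpart of $m_\star$. Such results constrain only predictors supported on features with fully known covariance. A lower bound for all estimators requires the theta function, which can exceed the independence number polynomially [12], and we must also allow weights and varying set sizes. Our sampling lemma follows the decoupling method of Rudelson and Vershynin [13]. Barak et al. [14] study subsampling of other semidefinite relaxations.

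## 2 Mathematical model

Let $x\sim\mathsf N(0,\Sigma)$ with $\Sigma\succ0$, and let $y=\langle x,\theta\rangle+\xi$ with independent $\xi\sim\mathsf N(0,\sigma^2)$ and $\sigma>0$. Agent $i$ has a view $S_i\subseteq[d]$ and $n$ independent copies of $(x_{i+},y)$, where the subscript $i+$ denotes restriction to $S_i$. Samples are independent across agents. Write
$$\beta=\Sigma\theta=\mathbb E[xy],\qquad r=\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta .$$

The *observers* of feature $a$ are $O_a=\{i:a\in S_i\}$. A pair $a\ne b$ is *hidden* if $O_a\cap O_b=\emptyset$.

**Objectives.** We use the full-feature prediction error $\|\hat\theta-\theta\|_\Sigma^2$ of [1]. An estimator may use all raw data, the views, $\sigma$, and the exact blocks $\Sigma_{i+}$. Let $\mathcal U_\varepsilon$ consist of the models $(\Sigma',\theta')$ with $\Sigma'\succ0$, the same $\sigma$, and
$$\|\theta'\|_{\Sigma'}^2=r,\qquad \Sigma'_{i+}=\Sigma_{i+},\qquad \|(\Sigma'\theta'-\beta)_{i+}\|_2\le\varepsilon\quad\text{for all } i.$$
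To every agent these models look like the true one, apart from a change of size $\varepsilon$ in the feature–label covariances. The local minimax error is
$$\mathfrak M=\inf_{n\ge1,\ \varepsilon>0}\ \inf_{\hat\theta}\ \sup_{(\Sigma',\theta')\in\mathcal U_\varepsilon}\mathbb E\|\hat\theta-\theta'\|_{\Sigma'}^2 .$$
A lower bound on $\mathfrak M$ thus holds at every sample size and in every such neighborhood. Adding agents cannot increase $\mathfrak M$.

**Random views.** In the random model, the events $a\in S_i$ are independent with probability $q=1-p$. We let $d\to\infty$, with $m=m(d)\ge1$ arbitrary. The pair $(\Sigma,\theta)$ is fixed before the views are drawn, and $\mathfrak M$ is a function of the views. We call $\theta$ *spread* if
$$\|\theta\|_2=1,\qquad \log\big(d\|\theta\|_\infty^2\big)=o\big(\sqrt{\log d}\big).$$
Flat vectors and typical directions on the sphere are spread.

## 3 Our approach

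### 3.1 General approach

A *completion* is a positive semidefinite matrix that agrees with $\Sigma$ outside the hidden pairs. The completions form a compact convex set $\mathcal C$. Define
$$R(\Sigma')=\sup_{t\in\mathbb R^d}\{2\beta^\top t-t^\top\Sigma't\},\qquad \rho=\min_{\Sigma'\in\mathcal C}R(\Sigma').$$
The function $R$ is convex and lower semicontinuous. For $\Sigma'\succ0$ it equals $\beta^\top\Sigma'^{-1}\beta$, the variance explained by the features. Optimizing over the scale of $t$ shows that, for $c>0$,
$$R(\Sigma')\le c\iff c\Sigma'\succeq\beta\beta^\top. \tag{1}$$
For $\Sigma=I$, (1) identifies $\rho$ with the Lovász theta function of the graph of hidden pairs, with vertex weights $\theta_a^2$.

For each observed feature $a$, let $\hat\beta_a$ be the sample mean of $x_ay$ at the first agent that sees it. When every feature is observed, the blocks determine $\mathcal C$, and we define the estimator ROBUST by
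$$\hat\theta^{\rm rob}\in\operatorname*{argmax}_t\Big\{2\hat\beta^\top t-\max_{\Sigma'\in\mathcal C}t^\top\Sigma't\Big\}.$$
Like COLLAB, it uses $O(|S_i|^2)$ numbers from agent $i$. The proofs for this section are in Appendix A.

**Theorem 3.1.** *If every feature is observed and $\varepsilon\le1$, then*
$$\sup_{\mathcal U_\varepsilon}\mathbb E\|\hat\theta^{\rm rob}-\theta'\|_{\Sigma'}^2\le r-\rho+O(\varepsilon+n^{-1/2}),$$
*where the implied constant depends on $(\Sigma,\theta,\sigma)$.*

### 3.2 QUORUM estimator: random views

For random views a simpler rule suffices. Two independent uniform subsets of $[m]$, of sizes $k$ and $l$, are disjoint with probability
$$D(k,l)=\frac{(m-k)!\,(m-l)!}{m!\,(m-k-l)!},$$
understood as zero when $k+l>m$. This is nonincreasing in each argument. For $d\ge3$, put
$$k_\star=\min\Big\{k:D(k,k)\le\frac1{d\log d}\Big\},\qquad \psi_d=\min\big\{p,\ \mathbb P(\mathrm{Bin}(m,q)<k_\star)\big\}.$$
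Note that $1\le k_\star\le\lfloor m/2\rfloor+1$.

> **Algorithm 1: QUORUM**
> 1. Let $Q_0$ be the set of features with at least $k_\star$ observers.
> 2. Delete both members of every hidden pair in $Q_0$, leaving $Q_1$.
> 3. Let $Q$ be the larger of $Q_1$ and $S_1$.
> 4. Return $\Sigma_{QQ}^{-1}\hat\beta_Q$ on $Q$, and zero elsewhere.

**Theorem 3.2.** *Fix $p\in(0,1)$ and let $\theta$ be spread. The limit, as $n\to\infty$ and $\varepsilon\to0$, of the worst-case error of QUORUM over $\mathcal U_\varepsilon$ is at most $\lambda_{\max}(\Sigma)(\psi_d+o_P(1))$.*

## 4 Comparison with other methods

| Method | Covariance used | Limiting error |
|---|---|---|
| Local least squares | one block | $p$ |
| COLLAB with an oracle, on the observed features | all of $\Sigma$ | $p^m$ |
| COLLAB with hidden entries set to zero | the blocks | at least $\psi_d/(1-\psi_d)$ |
| QUORUM or ROBUST | the blocks | $\psi_d$ |

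*Table 1. Worst-case errors up to $o_P(1)$, for $\Sigma=I$, spread $\theta$ and $p\ge1/2$. The entries for ROBUST and zero-filled COLLAB assume that every feature is observed, and use Theorem 5.2.*

The proofs for this section are in Appendix B.

**Local least squares.** Agent $i$ alone attains error $r-R_i$, where $R_i=\beta_{i+}^\top\Sigma_{i+}^{-1}\beta_{i+}\le\rho$. Consider the graph that joins two features when some agent sees both. Call the views *acyclic* if this graph is chordal and each of its cliques lies in a view.

**Proposition 4.1.** *Suppose every feature is observed. Then $\rho=\max_iR_i$ for all $(\Sigma,\theta)$ if and only if the views are acyclic.*

Random views are typically far from acyclic, so this does not explain the threshold.

**Filling in zeros.** If all observed correlations vanish, it is tempting to run COLLAB as though the hidden ones do too.

**Proposition 4.2.** *Let $\Sigma=I$ and $\|\theta\|_2=1$, and suppose every feature is observed. For every $\varepsilon>0$, the worst-case error of zero-filled COLLAB over $\mathcal U_\varepsilon$ has limit inferior at least $1/\rho-1$ as $n\to\infty$.*

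Below the threshold this bound tends to $p/(1-p)$. For $p>1/2$ it exceeds the error of the zero predictor.

## 5 Asymptotic Local Minimax Lower Bounds

The proofs for this section are in Appendix C.

### 5.1 Fixed views

**Theorem 5.1.** *For all views and all $(\Sigma,\theta)$, we have $\mathfrak M\ge r-\rho$, with equality if every feature is observed.*

*Moreover, for each $\eta\in(0,1)$ there is a Gaussian linear model with covariance $\Sigma'\succeq\eta\Sigma$ and noise variance at least $\sigma^2+(1-\eta)(r-\rho)$ under which the data have exactly their true distribution.*

The second statement concerns total test error with $\sigma$ unknown. For that criterion, the obstruction also applies to nonlinear predictors and needs no nearly singular covariance.

### 5.2 Random views

Our main result shows that QUORUM is optimal.

**Theorem 5.2.** *Fix $p\in[1/2,1)$ and let $\theta$ be spread. For any sequence $m=m(d)$,*
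$$\lambda_{\min}(\Sigma)\big(\psi_d-o_P(1)\big)\le r-\rho\le\mathfrak M\le\lambda_{\max}(\Sigma)\big(\psi_d+o_P(1)\big).$$
*In particular, $\mathfrak M=\psi_d+o_P(1)$ when $\Sigma=I$.*

The proof places correlations on hidden pairs so as to make the features redundant. Hidden pairs correspond to disjoint observer sets, so the spectrum of the Kneser graph limits how large these correlations can be. To obtain the exact constant, we pair features that have many observers with features that have few.

**Corollary 5.3.** *In the setting of Theorem 5.2, let $\Sigma=I$ and fix $\delta\in(0,1)$. The following limits hold in probability.*

1. *If $m\le(1-\delta)m_\star$, then $\mathfrak M\to p$.*
2. *If $m\ge(1+\delta)m_\star$, then $\mathfrak M\to0$.*
3. *Let $p>1/2$ and $V=2\sqrt{pq}\,\log\frac p{2p-1}$. Then*
$$\frac{mI(p)-\log d}{V\sqrt m}\to s\in\mathbb R\quad\text{implies}\quad\mathfrak M\to\min\{p,\Phi(-s)\}.$$

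*For any $\Sigma$ with eigenvalues bounded away from zero and infinity, $\mathfrak M$ stays bounded away from zero in case 1 and tends to zero in case 2.*

The condition $p\ge1/2$ is necessary.

**Proposition 5.4.** *Let $\Sigma=I$ and let $\theta$ be spread. For fixed $p\in(0,1/2]$ and fixed $m$,*
$$\mathfrak M\ \xrightarrow{P}\ \mathbb P\big(\mathrm{Bin}(m,q)<\tfrac m2\big)+\tfrac12\,\mathbb P\big(\mathrm{Bin}(m,q)=\tfrac m2\big).$$
*For fixed $p<1/2$ and any $m\to\infty$, we have $\mathfrak M\to0$ in probability.*

### 5.3 Sparse views

When each agent sees a polynomially small fraction of the features, the transition becomes gradual.

**Theorem 5.5.** *Let $\Sigma=I$ and let $\theta$ be spread. Fix $\alpha,\gamma\in(0,1)$, and take $q=d^{-\gamma}$ and $m=\lceil\alpha q^{-2}\log d\rceil$. Then*
$$1-\mathfrak M=d^{-\min\{\gamma,\,(1-\alpha)/2\}+o_P(1)}.$$

One agent explains a fraction $d^{-\gamma}$ of the signal. Collaboration therefore gives a polynomial gain exactly when $\alpha>1-2\gamma$, and ROBUST attains it.

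## 6 Discussion and Future Work

**Scope of the lower bounds.** The hard alternatives depend on the realized views, as they may in any guarantee for a fixed sensor network. Prior structure on the hidden covariances could exclude them. Our bounds concern full-feature prediction, since each agent's best predictor on its own view is always identified. They do not affect the results of [1] when no pair is hidden.

**Correlated features.** For well-conditioned $\Sigma$ we locate the threshold, but determine the error only up to the condition number. The exact error below the threshold remains open in that case.

## References

[1] C. Cheng, G. Cheng, J. Duchi. Collaboratively learning linear models with structured missing data. arXiv:2307.11947, 2023.

[2] B. Risebrow, T. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.

[3] D. Rubin. Statistical matching using file concatenation with adjusted weights and multiple imputations. *J. Bus. Econ. Statist.*, 1986.

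[4] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, M. Shi. Collaborative prediction: tractable information aggregation via agreement. arXiv:2504.06075, 2025.

[5] H. de Oliveira, Y. Ishii, X. Lin. Robust aggregation of correlated information. arXiv:2106.00088, 2021.

[6] R. Grone, C. Johnson, E. Sá, H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 1984.

[7] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 1979.

[8] R. Ahlswede, G. Katona. Contributions to the geometry of Hamming spaces. *Discrete Math.*, 1977.

[9] E. Friedgut. On the measure of intersecting families, uniqueness and stability. *Combinatorica*, 2008.

[10] J. Balogh, T. Bohman, D. Mubayi. Erdős–Ko–Rado in random hypergraphs. *Combin. Probab. Comput.*, 2009.

[11] M. Gauy, H. Hàn, I. Oliveira. Erdős–Ko–Rado for random hypergraphs: asymptotics and stability. *Combin. Probab. Comput.*, 2017.

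[12] F. Juhász. The asymptotic behaviour of Lovász' ϑ function for random graphs. *Combinatorica*, 1982.

[13] M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 2007.

[14] B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011.

[15] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

## A Proofs for Section 3

For a model in $\mathcal U_\varepsilon$, write $\beta'=\Sigma'\theta'$. Then
$$\|t-\theta'\|_{\Sigma'}^2=r-2\beta'^\top t+t^\top\Sigma't. \tag{2}$$
For each observed feature, $\hat\beta_a$ has mean $\beta'_a$ and variance at most $2\Sigma_{aa}(r+\sigma^2)/n$. We write $w(Q)=\sum_{a\in Q}\theta_a^2$.

### A.1 Proof of Theorem 3.1

Let $F(t)=\max_{\Sigma'\in\mathcal C}t^\top\Sigma't$, so that $F(t)\ge\|t\|_\Sigma^2$. By the minimax theorem, $\rho=\max_t\{2\beta^\top t-F(t)\}$. Let $t_\star$ attain this maximum, and write $\hat t=\hat\theta^{\rm rob}$.

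Comparing $\hat t$ with $0$ in its objective gives $\|\hat t\|_\Sigma\le2\|\hat\beta\|_{\Sigma^{-1}}$. Every covariance in $\mathcal U_\varepsilon$ is a completion, so (2) and comparison with $t_\star$ give
$$\|\hat t-\theta'\|_{\Sigma'}^2\le r-\rho-2(\hat\beta-\beta)^\top t_\star+2(\hat\beta-\beta')^\top\hat t .$$
Take expectations and apply Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 3.2

Let $Q$ be any set of observed features containing no hidden pair. By (2), the estimator in step 4 has error
$$r-\|\beta'_Q\|^2_{\Sigma_{QQ}^{-1}}+\|\hat\beta_Q-\beta'_Q\|^2_{\Sigma_{QQ}^{-1}} .$$
Its worst-case expectation therefore tends to
$$r-\|\beta_Q\|^2_{\Sigma_{QQ}^{-1}}=\min_{\operatorname{supp}t\subseteq Q}\|t-\theta\|_\Sigma^2\le\lambda_{\max}(\Sigma)\,w(Q^c). \tag{3}$$

The sets $O_a$ are independent and $\sum_a\theta_a^4\to0$. Chebyshev's inequality gives
$$w(S_1)=q+o_P(1),\qquad w(Q_0)=\mathbb P(\mathrm{Bin}(m,q)\ge k_\star)+o_P(1).$$
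A given feature is deleted in step 2 with probability at most $dD(k_\star,k_\star)\le1/\log d$. Hence $w(Q_1)=w(Q_0)-o_P(1)$. The same estimates hold with $|\cdot|/d$ in place of $w$. Thus $w(Q^c)=\psi_d+o_P(1)$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

The theorem of [6] states that a partial symmetric matrix specified on the diagonal and edges of a chordal graph has a positive semidefinite completion if all its clique submatrices are positive semidefinite.

Suppose the views are acyclic. We may assume $\beta\ne0$, so $c=\max_iR_i>0$. The matrix $c\Sigma-\beta\beta^\top$ is positive semidefinite on every view, hence on every clique. Completing it and applying (1) gives $\rho\le c$.

Conversely, suppose a clique $Q$ lies in no view. With $\Sigma=I$ and $\theta=\mathbf 1_Q$, we have $\rho=|Q|>\max_iR_i$.

Finally, suppose that $1,\dots,\ell$ is an induced cycle with $\ell\ge4$, and fix $0<\chi<\pi/\ell$. Define a partial matrix $M$ with unit diagonal, $M_{a,a+1}=\cos\chi$ for $a<\ell$, $M_{1\ell}=-\cos\chi$, and zero on all other edges. It is positive definite on each view. It has no positive semidefinite completion, because the angles between Gram vectors would have to satisfy $\pi-\chi\le(\ell-1)\chi$.

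For large $c$, however, $M+ce_1e_1^\top$ has a positive definite completion $\Sigma$: use $(\cos\chi)^{|a-b|}$ on $\{2,\dots,\ell\}$ and zero in the other free positions. Take $\beta=e_1$. Positive definiteness of $M$ on the views gives $R_i<1/c$ for all $i$. Since $M$ has no positive semidefinite completion, (1) gives $\rho>1/c$. ∎

### B.2 Proof of Proposition 4.2

We first construct two indistinguishable models, for general $(\Sigma,\theta)$.

**Lemma B.1.** *Let $0<\eta<r-\rho$ and $\varepsilon>0$. There are a completion $\Sigma^\circ\succ0$ and a vector $\beta'$ with $\|\beta'-\beta\|_2\le\varepsilon$ and $\beta'^\top(\Sigma^\circ)^{-1}\beta'<\rho+\eta$ for which the following holds. Two models $(\Sigma_\pm,\theta_\pm)\in\mathcal U_\varepsilon$ satisfy $\Sigma_\pm\theta_\pm=\beta'$, induce the same data distribution, and obey*
$$c_+\|t-\theta_+\|_{\Sigma_+}^2+c_-\|t-\theta_-\|_{\Sigma_-}^2=r-2\beta'^\top t+t^\top\Sigma^\circ t\quad\text{for all }t, \tag{4}$$
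*with positive weights $c_++c_-=1$.*

*Proof.* Mixing an optimal completion with a small multiple of $\Sigma$ gives a completion $\Sigma^\circ\succ0$ with $R(\Sigma^\circ)<\rho+\eta$. Since $\rho<r$, there is a hidden pair $\{a,b\}$. Put
$$\Sigma(s)=\Sigma^\circ+s(e_ae_b^\top+e_be_a^\top).$$
This matrix is positive definite precisely on a bounded open interval containing $0$. Let $v_\pm$ be nonzero null vectors at the two endpoints.

Choose $\beta'$ orthogonal to neither $v_+$ nor $v_-$, and close enough to $\beta$ that the two stated inequalities hold. Then
$$\beta'^\top\Sigma(s)^{-1}\beta'\ge\frac{(\beta'^\top v_\pm)^2}{v_\pm^\top\Sigma(s)v_\pm},$$
so the left side diverges at both endpoints. It is below $r$ at zero, and hence equals $r$ at some $s_-<0<s_+$.

Set $\Sigma_\pm=\Sigma(s_\pm)$ and $\theta_\pm=\Sigma_\pm^{-1}\beta'$. Both models lie in $\mathcal U_\varepsilon$ and give the same covariance to each $(x_{i+},y)$. Choose the weights so that $c_+s_++c_-s_-=0$. Then (4) follows from (2). ∎

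For the proposition we may assume $\rho<1$. Zero-filled COLLAB is a weighted average of the local least squares estimates, with weights converging to positive definite limits. Under the two models of the lemma, it therefore converges in probability to $\beta'$. By (4), Fatou's lemma and Cauchy–Schwarz, its worst-case error has limit inferior at least
$$1-2\|\beta'\|_2^2+\frac{\|\beta'\|_2^4}{\rho+\eta}.$$
Apply the lemma with smaller and smaller radii, so that $\beta'\to\theta$, and let $\eta\to0$. ∎

## C Proofs for Section 5

Throughout, $C$ denotes an absolute constant that may change from line to line.

### C.1 Proof of Theorem 5.1

The lower bound is trivial if $\rho=r$. Otherwise, the right side of (4) exceeds $r-\rho-\eta$ for every $t$. Any estimator has the same distribution under the two models, so one of its two risks is at least $r-\rho-\eta$. Let $\eta\to0$. Theorem 3.1 gives equality when every feature is observed.

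For the second statement, let $\Sigma^\star$ be an optimal completion and put $\Sigma'=(1-\eta)\Sigma^\star+\eta\Sigma$. Use coefficients $\Sigma'^{-1}\beta$ and noise variance $\sigma^2+r-R(\Sigma')$. This preserves the covariance of each $(x_{i+},y)$, and convexity gives $R(\Sigma')\le(1-\eta)\rho+\eta r$. ∎

### C.2 Sampling a kernel

Rudelson's lemma [15] states that, for vectors $y_1,\dots,y_N$ in a Euclidean space and independent uniform signs $\epsilon_a$,
$$\mathbb E\Big\|\sum_a\epsilon_ay_ay_a^\top\Big\|\le C\sqrt{\log 2N}\,\max_a\|y_a\|\,\Big\|\sum_ay_ay_a^\top\Big\|^{1/2}.$$
For independent bounded random vectors $Y_a$, put
$$\mu=\Big\|\sum_a\mathbb EY_aY_a^\top\Big\|,\qquad L=\log(2N)\,\mathbb E\max_a\|Y_a\|^2,\qquad \Delta=\mathbb E\Big\|\sum_a(Y_aY_a^\top-\mathbb EY_aY_a^\top)\Big\|.$$
Symmetrization and Cauchy–Schwarz give $\Delta\le C\sqrt{L(\mu+\Delta)}$. Therefore
$$\Delta\le C(\sqrt{\mu L}+L),\qquad \mathbb E\Big\|\sum_aY_aY_a^\top\Big\|\le C(\mu+L). \tag{5}$$

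Now let $\tau_1,\dots,\tau_N$ be i.i.d. with law $\nu$ on a finite set, and let $u\in\mathbb R^N$ be a unit vector with $\max_au_a^2\le\omega$. For a symmetric kernel $g$, let $\mathcal G$ be its integral operator on $L^2(\nu)$, and define
$$M(g)_{ab}=u_au_b\,g(\tau_a,\tau_b)\,\mathbf 1\{a\ne b\}.$$

**Lemma C.1.** *Suppose $\max_\tau\mathbb Eg(\tau,\tau_1)^2\le B$, and put $\ell=\log2N$ and $\delta=\omega B\ell$.*

1. *We have $\mathbb E\|M(g)\|\le C\big(\|\mathcal G\|+\sqrt\delta+\omega\|g\|_\infty\ell\big)$.*
2. *Suppose also that $\|g\|_\infty\le B$, $\delta\le1$, and $\mathcal G\succeq-\lambda I$ with $0\le\lambda\le1$. Then $M(g)\succeq-(\lambda+Z)I$ for a random variable $Z\ge0$ with $\mathbb EZ\le C\delta^{1/3}$.*

*Proof of part 1.* Let $P_J$ be the coordinate projection onto $J\subseteq[N]$. Since $M(g)$ has zero diagonal, it is four times the average of $P_JM(g)P_{J^c}$ over all $J$. It suffices to bound this block for a fixed $J$.

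Its rows $Y_a=(u_au_bg(\tau_a,\tau_b))_{b\notin J}$, for $a\in J$, are independent given $(\tau_b)_{b\notin J}$. The sum of their conditional second moments is dominated by the Gram matrix of the functions $F_b=u_bg(\cdot,\tau_b)\in L^2(\nu)$. That Gram matrix has the same norm as $\sum_bF_b\otimes F_b$. We have $\sum_b\mathbb EF_b\otimes F_b\preceq\mathcal G^2$ and $\|F_b\|^2\le\omega B$. By (5), the expected norm is at most $C(\|\mathcal G\|^2+\delta)$.

Next, $\|Y_a\|^2\le\omega X_a$, where $X_a=\sum_{b\notin J}u_b^2g(\tau_a,\tau_b)^2$. Given $\tau_a$, this is a sum of independent terms in $[0,b_0]$, where $b_0=\omega\|g\|_\infty^2$, and its mean is at most $B$. Thus $\mathbb Ee^{X_a/b_0}\le e^{2B/b_0}$, which gives $\mathbb E\max_aX_a\le2B+b_0\ell$.

Applying (5) conditionally to the rows now yields
$$\mathbb E\|P_JM(g)P_{J^c}\|^2\le C\big(\|\mathcal G\|^2+\delta+\omega^2\|g\|_\infty^2\ell^2\big).$$

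*Proof of part 2.* Write $g=\sum_j\mu_j\varphi_j\otimes\varphi_j$ with orthonormal $\varphi_j$. Then $\sum_j\mu_j^2\varphi_j(\tau)^2\le B$ for every $\tau$. Put $\eta=\delta^{1/3}$ and decompose
$$g=g_+-g_-+h,$$
where $g_+$ collects the eigenvalues above $\eta$ and $-g_-$ those below $-\eta$. Both $g_\pm$ are positive semidefinite, and $g_+(\tau,\tau)+g_-(\tau,\tau)\le B/\eta$. Cauchy–Schwarz then gives $\|h\|_\infty\le2B/\eta$. We bound the three pieces separately.

- The kernel $h$ has operator norm at most $\eta$ and inherits the bound $B$ on its row second moments. Part 1 gives $\mathbb E\|M(h)\|\le C\eta$.
- The matrix $M(g_+)$ is a Gram matrix with its diagonal removed. Hence $M(g_+)\succeq-(\omega B/\eta)I\succeq-C\eta I$.
- The matrix $M(g_-)$ is dominated by the Gram matrix of the vectors $u_a(\sqrt{|\mu_j|}\varphi_j(\tau_a))_{\mu_j<-\eta}$. Their second moments sum to a matrix of norm at most $\lambda$, and their squared lengths are at most $\omega B/\eta$. By (5), the norm of the Gram matrix is at most $\lambda$ plus a nonnegative variable of mean at most $C(\sqrt{\delta/\eta}+\delta/\eta)\le C\eta$.

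Adding the three bounds proves the claim. ∎

### C.3 A completion for two observer counts

Let $\Sigma=I$. For a set $Q$ of features, let $\rho(Q)$ be the value of $\rho$ for the problem restricted to $Q$. It scales quadratically in $\theta_Q$. The identity completion and block diagonal completions show that
$$\rho(Q)\le w(Q),\qquad \rho\le\sum_j\rho(Q_j)\quad\text{for every partition }(Q_j)\text{ of }[d]. \tag{6}$$

Take integers $1\le k_-\le k_+$ with $k_-+k_+\le m$, and take $v\in(0,1/2]$. If $v=1/2$, put $\lambda=1$. Otherwise assume $k_+<m/2$ and put
$$\lambda=\max\Big\{\frac v{1-v},\ \frac{k_+}{m-k_+}\Big\}.$$
Let $\nu$ be the law of a pair consisting of a sign, which is $+$ with probability $v$, and a uniform subset of $[m]$ of the corresponding size $k_\pm$.

**Lemma C.2.** *Consider $N$ features with a unit coefficient vector $u$, where $\max_au_a^2\le\omega$. Suppose that $\tau_1,\dots,\tau_N$ are i.i.d. with law $\nu$, and that the set in $\tau_a$ contains $O_a$. If $\delta=2\omega\log(2N)/D(k_-,k_+)\le1$, then for these features*
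$$\mathbb E\Big(\rho-\frac\lambda{1+\lambda}\Big)_+\le C\delta^{1/3}.$$

*Proof.* Define a symmetric coupling $(\tau,\tau')$ of $\nu$ with itself. The signs are $(+,-)$, $(-,+)$ and $(-,-)$ with probabilities $v$, $v$ and $1-2v$. Given the signs, the two sets are a uniform disjoint pair of the required sizes. The density $f$ of this coupling with respect to $\nu\otimes\nu$ vanishes on intersecting sets and satisfies
$$0\le f\le B:=2/D(k_-,k_+).$$
Its operator is a self-adjoint Markov operator. We claim that its eigenvalues are at least $-\lambda$. This is automatic if $\lambda=1$, so assume $v<1/2$.

Functions of the sign form an invariant subspace, with eigenvalues $1$ and $-v/(1-v)$. For the orthogonal complement, we use the eigenvalues of the Kneser graph on $k$-subsets of $[m]$, where $k<m/2$. They are $(-1)^j\binom{m-k-j}{k-j}$ for $0\le j\le k$, and $j=0$ corresponds to the constants [7]. Consequently, centered functions of a uniform disjoint pair of $k$-sets have correlation at most $k/(m-k)$ in absolute value.

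A disjoint pair of smaller sets can be generated by taking random subsets of a disjoint pair of $k_+$-sets. Conditional expectation is a contraction, so the bound $k_+/(m-k_+)$ holds for each pair of signs. If $\varphi$ is centered given each sign, conditioning on the signs and applying $2st\le s^2+t^2$ gives
$$\mathbb E\,\varphi(\tau)\varphi(\tau')\ge-\frac{k_+}{m-k_+}\,\mathbb E\varphi(\tau)^2 .$$
This proves the claim.

Now put $g=f-(1+\lambda)$. This changes only the eigenvalue of the constant function, from $1$ to $-\lambda$. Also $|g|\le B$, and
$$\mathbb Eg(\tau,\tau_1)^2=\mathbb Ef(\tau,\tau_1)^2-(1-\lambda^2)\le B.$$
Since $M(f)=M(g)+(1+\lambda)(uu^\top-\operatorname{diag}(u_a^2))$, Lemma C.1 gives
$$M(f)+cI\succeq(1+\lambda)uu^\top,\qquad c=\lambda+Z+2\omega.$$
The matrix $M(f)$ is supported on hidden pairs, so $I+M(f)/c$ is a completion. By (1), $\rho\le c/(1+\lambda)$. The result follows because $\omega\le\delta$. ∎

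### C.4 Proof of Theorem 5.2

By Theorems 3.2 and 5.1, only the first inequality remains.

**Step 1: reduction to $\Sigma=I$.** Let $I+E$ be an optimal completion for $(I,\theta)$, with value $\rho_I$, and put $\lambda_0=\lambda_{\min}(\Sigma)$. Then $\Sigma+\lambda_0E$ is a completion for $\Sigma$, so
$$r-\rho\ge\inf_t\big\{\|t-\theta\|_\Sigma^2+\lambda_0t^\top Et\big\}\ge\lambda_0\inf_t\big\{\|t-\theta\|_2^2+t^\top Et\big\}=\lambda_0(1-\rho_I).$$
We may therefore take $\Sigma=I$ and prove $1-\rho\ge\psi_d-o_P(1)$.

**Step 2: reduction to large $m$.** Let $m_0=\lfloor\log_2d\rfloor$. At $m=m_0$, we have $D(k,k)\ge2^{-m}\ge1/d$ for all $k\le m/2$. Hence $k_\star>m/2$, and $\psi_d\to p$ because $q\le1/2$. Adding agents can only increase $\rho$, and $\psi_d\le p$ always. The case $m=m_0$ thus implies the claim for smaller $m$, and we assume $m\ge m_0$.

It suffices to argue along subsequences on which
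$$\frac{k_\star-qm}{\sqrt{pqm}}\to z_0\in[-\infty,\infty].$$
The central limit theorem gives $\psi_d\to\min\{p,\Phi(z_0)\}$. There is nothing to prove if $z_0=-\infty$. Otherwise fix a real $\zeta<z_0$, a number $\eta>0$ with $\zeta+2\eta<z_0$, and an integer $G\ge1$.

**Step 3: grouping the features.** Generate the observer sets independently as follows. Draw $Z_a\sim\mathsf N(0,1)$ and an independent uniform ordering of the agents. Let $O_a$ be the initial segment whose length is the $\Phi(Z_a)$-quantile of $\mathrm{Bin}(m,q)$. Put $k(z)=\lceil qm+z\sqrt{pqm}\rceil$. For each fixed $z$ and all large $d$,
$$Z_a\le z\quad\text{implies}\quad|O_a|\le k(z+\eta). \tag{7}$$

We represent $Z_a$ so that, with some probability $P_0$, the feature is *active*. An active feature carries a variable $Y_a\ge0$ and an independent sign $s_a$, equal to $+$ with probability $v$, such that
$$Z_a\le\zeta+s_aY_a. \tag{8}$$
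Here $Y_a$ has the law of $\zeta-Z$ given $Z\le\zeta$, for standard normal $Z$. There are two cases.

- **If $\zeta\ge0$,** take $P_0=1$ and $v=1-\Phi(\zeta)$. Let $X$ have the law of $Z-\zeta$ given $Z>\zeta$. The densities of $X$ and $Y$ on $(0,\infty)$ are proportional to $e^{-\zeta t-t^2/2}$ and $e^{\zeta t-t^2/2}$. The ratio of the second to the first is nondecreasing, so they can be coupled with $X\le Y$. Set $Z_a=\zeta+X_a$ for sign $+$, and $Z_a=\zeta-Y_a$ for sign $-$.
- **If $\zeta<0$,** take $P_0=2\Phi(\zeta)$ and $v=1/2$. The normal density at $\zeta+t$ is at least its value at $\zeta-t$ for $t\ge0$. So the normal law is a mixture, with weight $P_0$ on the law of $\zeta+s_aY_a$. Features drawn from the other component are inactive.

In both cases, since $p\ge1/2$,
$$P_0\min\{p,1-v\}=\min\{p,\Phi(\zeta)\}. \tag{9}$$

For $0\le j<G$, let $Q_j$ consist of the active features with $j\eta\le Y_a<(j+1)\eta$. For this group put
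$$k_-=k(\zeta-j\eta+\eta),\qquad k_+=k(\zeta+j\eta+2\eta).$$
By (7) and (8), $O_a$ is contained in the initial segment of length $k_{s_a}$. Conditional on the group memberships, these signs and segments are i.i.d. within $Q_j$, with the law $\nu$ of Lemma C.2. Chebyshev's inequality gives
$$w(Q_j)\xrightarrow{P}P_0\,\mathbb P\big(j\eta\le Y<(j+1)\eta\big)>0 .$$

**Step 4: each group has enough hidden pairs.** Let $\bar k=\lceil(k_-+k_+)/2\rceil$. Then
$$\bar k=qm+(\zeta+\tfrac32\eta)\sqrt{pqm}+O(1)\le k_\star-1-c\sqrt m$$
for some $c>0$ and all large $d$. In particular $k_-+k_+\le m$. Monotonicity of $D$ and log-convexity of the factorial give $D(k_-,k_+)\ge D(\bar k,\bar k)$. For $\bar k<k\le k_\star-1$,
$$\frac{D(k-1,k-1)}{D(k,k)}=\frac{(m-k+1)^2}{(m-2k+2)(m-2k+1)}\ge1+\frac{k-1}m\ge1+\frac q2 .$$
Since $D(k_\star-1,k_\star-1)>1/(d\log d)$ and $m\ge m_0$, it follows that
$$D(k_-,k_+)\ge\frac{e^{c'\sqrt{\log d}}}{d\log d}$$
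for some $c'>0$.

Apply Lemma C.2 conditionally, with $u=\theta_{Q_j}/\sqrt{w(Q_j)}$. Because $\theta$ is spread, its parameter satisfies
$$\delta=O_P\big(d\|\theta\|_\infty^2(\log d)^2e^{-c'\sqrt{\log d}}\big)=o_P(1).$$
If $v<1/2$, then $z_0>0$. Since $k_\star\le m/2+1$, this forces $q<1/2$, so the requirement $k_+<m/2$ holds for large $d$. In all cases $\lambda/(1+\lambda)\to\max\{q,v\}$. Therefore
$$\rho(Q_j)\le w(Q_j)\big(\max\{q,v\}+o_P(1)\big).$$

**Step 5: conclusion.** Apply (6), bounding the contribution of the ungrouped features by their weight. With (9), this gives
$$1-\rho\ge\mathbb P(Y<G\eta)\,\min\{p,\Phi(\zeta)\}-o_P(1).$$
Let $G\to\infty$ and then $\zeta\uparrow z_0$. ∎

### C.5 Proof of Corollary 5.3

Stirling's formula gives, uniformly for $k\le m/2$,
$$-\log D(k,k)=mJ(k/m)+O(\log m),\qquad J(x)=(1-2x)\log(1-2x)-2(1-x)\log(1-x).$$
The function $J$ is continuous on $[0,1/2]$, with $J(q)=I(p)$ and $J'(x)=2\log\frac{1-x}{1-2x}$. By monotonicity in $m$ and Theorem 3.2, it suffices in the first two cases to take $m=(1\mp\delta)m_\star+O(1)$.

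In case 1 with $p>1/2$, choose $x\in(q,1/2)$ with $(1-\delta)J(x)<I(p)$. Then $k_\star\ge xm$ eventually, so $\psi_d\to p$. If $p=1/2$, then $2^m\le d$ eventually, so $k_\star>m/2$ and $\psi_d=1/2$.

In case 2, choose $x<q$ with $(1+\delta)J(x)>I(p)$. Then $k_\star\le xm+1$ eventually, so $\psi_d\to0$.

In case 3, we have $m\sim m_\star$. For fixed $z$ and $k=\lceil qm+z\sqrt{pqm}\rceil$, Taylor expansion gives
$$-\log D(k,k)-\log(d\log d)=V\sqrt m\,(s+z+o(1)).$$
Thus $(k_\star-qm)/\sqrt{pqm}\to-s$, and $\psi_d\to\min\{p,\Phi(-s)\}$.

Theorem 5.2 now gives all the claims. ∎

### C.6 Proof of Proposition 5.4

Let $Q$ contain the features with more than $m/2$ observers, together with those that have exactly $m/2$ observers including agent $1$. It contains no hidden pair. By (3), $\mathfrak M\le w(Q^c)$, and this converges to the stated limit.

For the lower bound, group the features by the unordered pair $\{O_a,[m]\setminus O_a\}$. Each group has two parts, and every pair across the parts is hidden. Let the coefficient vectors of the parts be $u_1,u_2$, with $\|u_1\|_2\ge\|u_2\|_2$. Groups with $u_1=0$ contribute nothing. Otherwise, the matrix with identity diagonal blocks and off-diagonal block $u_1u_2^\top/\|u_1\|_2^2$ is a completion. It maps $(u_1,0)$ to $(u_1,u_2)$, so its value of $R$ is $\|u_1\|_2^2$.

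The weight of the features with observer set $O$ converges to $q^{|O|}p^{m-|O|}$, which is nondecreasing in $|O|$. Summing over the groups with (6) gives
$$\rho\le\mathbb P\big(\mathrm{Bin}(m,q)>\tfrac m2\big)+\tfrac12\mathbb P\big(\mathrm{Bin}(m,q)=\tfrac m2\big)+o_P(1).$$
Theorem 5.1 completes the first claim. The second follows from Theorem 3.2, because $k_\star\le m/2+1$ and $q>1/2$. ∎

### C.7 Proof of Theorem 5.5

Put $e=\min\{\gamma,(1-\alpha)/2\}$, fix $\eta>0$, and let $b=d^{-e+\eta}$. Let $k_\pm$ be $qm\pm3\sqrt{qm\log d}$, rounded outward. By Chernoff's bound, with probability tending to one all $|O_a|$ lie in $[k_-,k_+]$. Every feature is then observed, so $1-\mathfrak M=\rho$.

Using initial segments of random orderings, construct i.i.d. uniform $k_-$-sets $O_a^-$ and i.i.d. uniform $k_+$-sets $O_a^+$ such that $O_a^-\subseteq O_a\subseteq O_a^+$ on this event. Since $k_\pm\sim qm$,
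$$D_\pm:=D(k_\pm,k_\pm)=\prod_{j=0}^{k_\pm-1}\Big(1-\frac{k_\pm}{m-j}\Big)=d^{-\alpha+o(1)}.$$
Define
$$A^\pm_{aa'}=\theta_a\theta_{a'}\mathbf 1\{O_a^\pm\cap O_{a'}^\pm=\emptyset\}/D_\pm.$$
By the Kneser eigenvalues, the kernel $g=\mathbf 1\{\text{disjoint}\}/D_\pm-1$ has operator norm $k_\pm/(m-k_\pm)\sim q$. Its supremum norm and row second moments are at most $1/D_\pm$. Also $A^\pm-\theta\theta^\top=M(g)-\operatorname{diag}(\theta_a^2)$. Part 1 of Lemma C.1 gives $\mathbb E\|A^\pm-\theta\theta^\top\|\le d^{-e+o(1)}$. Hence, with probability tending to one,
$$\|A^\pm-\theta\theta^\top\|\le b .$$

**Upper bound on $\rho$.** The matrix $A^+$ is supported on hidden pairs, and $I+A^+/b\succeq\theta\theta^\top/b$. By (1), $\rho\le b$.

**Lower bound on $\rho$.** The matrix
$$K=\theta\theta^\top-D_-A^-+D_-bI$$
vanishes on every hidden pair and satisfies $K\succeq(1-D_-)\theta\theta^\top$. For an optimal completion $\Sigma^\star$, (1) therefore gives
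$$\rho\,(1+dD_-b)=\rho\operatorname{tr}K=\rho\operatorname{tr}(K\Sigma^\star)\ge\theta^\top K\theta\ge1-D_-.$$
If $e=(1-\alpha)/2$, this yields $\rho\ge d^{-e-\eta-o(1)}$.

If $e=\gamma$, use $\rho\ge w(S_1)$ instead. This weight has mean $q$ and variance at most $q\|\theta\|_\infty^2=o(q^2)$, so it equals $d^{-\gamma}(1+o_P(1))$. Since $\eta$ was arbitrary, the theorem follows. ∎
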